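\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Real}{\mathbb R}
\newcommand{\Eb}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Kc}{\mathcal K}
\newcommand{\Pc}{\mathcal P}
\newcommand{\Rc}{\mathcal R}
\newcommand{\Sc}{\mathcal S}
\newcommand{\Zc}{\mathcal Z}
\newcommand{\Ball}{\mathsf B}
\newcommand{\one}{\mathbf 1}
\newcommand{\tk}[1]{\left\|#1\right\|_{(k),2}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diam}{diam}
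\allowdisplaybreaks

\title{Worst-Case Top-$k$ Inequalities for Heavy-tailed Random Vectors under Euclidean Increment Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to universal constants, the largest expected top-$k$ Euclidean norm of an average of $n$ independent centered random vectors in $\Real^p$ under two constraints. The envelope has $q$th moment at most $B^q$, where $q\ge2$. The variances of the coordinates and of their pairwise differences are bounded by those of a given Gaussian vector, whose covariance is arbitrary with diagonal at most $B^2$. The formula holds for all $n,p,k$ and $q$. It involves the Gaussian value, the value of a one-observation problem, and a partition depth that measures how many large observations can act on the same $k$ coordinates. It extends to Orlicz envelopes of at least quadratic growth, including sub-Weibull envelopes. For unit-variance covariances with a regular geometry of dimension $\delta$, the factor $\log(2p/k)$ in the heavy-tail term becomes a constant if $\delta<2$, an iterated logarithm $\log^*(p/k)$ if $\delta=2$, and $\log\log(p/k)$ if $\delta>2$.
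\end{abstract}

\section{Introduction}
Let $X_1,\ldots,X_n$ be independent centered random vectors in $\Real^p$ with average $\bar X$. We study
\[
 \Eb\tk{\bar X},\qquad \tk{x}=\Big(\sum_{j=1}^k|x|_{(j)}^2\Big)^{1/2},
\]
where $|x|_{(1)}\ge\cdots\ge|x|_{(p)}$ are the ordered absolute coordinates. Suppose that the coordinate variances and a moment of the envelope $\|X_i\|_\infty$ are bounded. For $k=1$, \citet{KP} and \citet{BK} gave upper bounds under these constraints. \citet{Chang} obtained bounds for every $k$ that match in the worst case, outside a regime of very small variance.

These constraints allow all coordinates to be unrelated. In a discretized function class or a spatial field, however, nearby coordinates have differences of small variance. For a Gaussian vector, the variances of the differences determine the order of the expected maximum, by the majorizing measure theorem \citep{Tal21}. For sample averages they do not, even with bounded entries \citep{BCK}. This paper finds exactly what they guarantee.

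Let $G$ be a centered Gaussian vector with coordinate variances at most $B^2$, and let $q\ge2$. Consider all laws whose coordinates and pairwise differences have variances no larger than those of $G$, and whose envelope has $q$th moment at most $B^q$. Theorem~\ref{thm:main} states that
\[
 \sup\Eb\tk{\bar X}\asymp
 \min\left\{\sqrt k\,B,\ \frac{\Eb\tk G+m_*^{1-1/q}\,\Kc}{\sqrt n}\right\}.
\]
Here $\Kc/\sqrt n$ is the largest effect of one large observation. The integer $m_*$ is defined through partitions of the coordinates. The proof shows that it counts, up to constants, the large observations that can be aligned on a common set of $k$ coordinates. The case $k>1$ is a separate problem in this generality, since the usual reduction to a random subset of the coordinates can lose an unbounded factor (Proposition~\ref{prop:cube}).

Several earlier results are close. For independent Bernoulli coordinates with unequal means, the order of the expected maximum was found by \citet{CK} and \citet{BV}. For correlated binary coordinates, \citet{BCK} gave conditions for convergence that are essentially optimal among those stated through covering numbers. \citet{Tal90} studied the worst case for a single process under increment conditions. For a fixed law, the decomposition theorems of \citet{BM} split a process into a part controlled by chaining and a part without cancellation; the size of the latter is left as an expected supremum. Our proofs borrow Talagrand's method of growth conditions and the Gaussian hashing of \citet{DIIM}.

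Unless stated otherwise, $C$, $c$ and the constants in $\lesssim$, $\gtrsim$, $\asymp$ are universal.

\section{Finite-moment envelope classes}\label{sec:moment}
Put $T=\{0\}\cup[p]$, and extend every $x\in\Real^p$ to $T$ by $x(0)=0$. Fix $B>0$ and a positive semidefinite matrix $\Sigma$ with
\begin{equation}\label{eq:diag}
 \max_{j\in[p]}\Sigma_{jj}\le B^2 .
\end{equation}
For $G\sim N(0,\Sigma)$, set
\[
 d(s,t)=\|G(s)-G(t)\|_{L_2}\quad(s,t\in T),\qquad \Gc_k=\Eb\tk G .
\]
Distinct indices may be at distance zero. For $q\in[2,\infty]$, let $\Pc_n(q,\Sigma,B)$ be the class of laws of independent centered vectors $X_1,\ldots,X_n$ such that
\begin{equation}\label{eq:incr}
 \frac1n\sum_{i=1}^n\Eb\{X_i(s)-X_i(t)\}^2\le d(s,t)^2\qquad(s,t\in T)
\end{equation}
and $n^{-1}\sum_i\Eb\|X_i\|_\infty^q\le B^q$. For $q=\infty$, the last condition means $\|X_i\|_\infty\le B$ almost surely. Define
\[
 \Ec_{n,k,q}(\Sigma,B)=\sup_{\Pc_n(q,\Sigma,B)}\Eb\tk{\bar X},
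\]
and let $\Ec^*_{n,k,q}(\Sigma,B)$ be the same supremum over iid laws.

Any centered law satisfying the envelope condition satisfies \eqref{eq:diag} and \eqref{eq:incr} with $\Sigma$ equal to its own average covariance. The upper bounds below therefore apply to it. The laws used for the lower bounds satisfy \eqref{eq:incr}, but their covariance need not equal $\Sigma$.

Call a random function $Y$ on $S\subseteq T$ \emph{dominated} if $\|Y(s)-Y(t)\|_{L_2}\le d(s,t)$ for all $s,t\in S$. It need not be centered. With $\osc_SY=\max_SY-\min_SY$, put
\begin{align*}
 \kappa(S)&=\sup\big\{\|\osc_SY\|_{L_2}:\ Y\text{ dominated on }S\big\},\\
 \Kc_k(b)&=\sup\big\{\Eb\tk Y:\ Y\text{ dominated on }T,\ Y(0)=0,\ \|Y\|_\infty\le b\big\}.
\end{align*}
Both $\kappa(S)^2$ and $\Kc_k(b)$ are values of linear programs over the law of one vector, and neither involves independence. We do not reduce them further in general. Note that $\Kc_k(b)\le\sqrt k\,b$.

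\begin{definition}\label{def:depth}
Let $\rho>0$. A partition $(A_a)$ of $A\subseteq[p]$ is \emph{$\rho$-elementary} if there are centers $s_a\in A$, not necessarily distinct, such that
\[
 \kappa(\{s_a\}_a)\le\rho,\qquad
 \sum_a\min\{1,r_a/\rho\}^4\le2,\qquad\text{where } r_a=\max_{t\in A_a}d(t,s_a).
\]
In one \emph{round}, every cell of the current partition is split by a $\rho$-elementary partition. The \emph{depth} $D_k(\rho)$ is the least number of rounds that lead from $\{[p]\}$ to a partition whose cells have at most $k$ elements.
\end{definition}

A partition into one or two parts is always elementary, so $D_k(\rho)\le\lceil\log_2(p/k)\rceil$. The depth is nonincreasing in $\rho$. For $m\in[n]$ set
\begin{equation}\label{eq:mstar}
 \rho_m=B\Big(\frac mn\Big)^{1/2-1/q},\qquad
 m_*=\min\{m\in[n]:D_k(\rho_m)\le m\},
\end{equation}
with $m_*=n$ if there is no such $m$. The next three theorems hold for all $n,p\ge1$, $k\in[p]$, $q\in[2,\infty]$ and all $\Sigma,B$ satisfying \eqref{eq:diag}.

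\begin{theorem}\label{thm:upper}
One has
\begin{equation}\label{eq:up1}
 \Ec_{n,k,q}(\Sigma,B)\lesssim\min\left\{\sqrt k\,B,\ \frac{\Gc_k}{\sqrt n}+\sqrt k\,B\Big(\frac{m_*}n\Big)^{1-1/q}\right\}.
\end{equation}
If $\Kc_k(\rho_1)<\sqrt k\,\rho_1/4$, then also
\begin{equation}\label{eq:up2}
 \Ec_{n,k,q}(\Sigma,B)\lesssim\frac{\Gc_k+\Kc_k(\rho_1)}{\sqrt n}.
\end{equation}
\end{theorem}

The main observation behind \eqref{eq:up1} is that the exponential of a sum of bounded independent vectors is again dominated, up to a controlled factor. Thus $\kappa(S)$ can take the place of the cardinality of $S$ in a union bound; see Lemma~\ref{lem:exp}.

\begin{theorem}\label{thm:lower}
One has
\begin{equation}\label{eq:low1}
 \Ec^*_{n,k,q}(\Sigma,B)\gtrsim\min\left\{\sqrt k\,B,\ \frac{\Gc_k+\Kc_k(\rho_1)}{\sqrt n}\right\}.
\end{equation}
If $m_*>141$, then also
\begin{equation}\label{eq:low2}
 \Ec^*_{n,k,q}(\Sigma,B)\gtrsim\sqrt k\,B\Big(\frac{m_*}n\Big)^{1-1/q}.
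\end{equation}
\end{theorem}

Two constructions are used for \eqref{eq:low2}. In one, the $k$ large coordinates lie in a small ball, reached through a nested family of Poisson processes. In the other, they are scattered and are selected by random hashing. If both constructions fail, the proof produces a short sequence of elementary partitions.

Together, the two theorems give the main result.

\begin{theorem}\label{thm:main}
One has
\[
 \Ec_{n,k,q}(\Sigma,B)\asymp\Ec^*_{n,k,q}(\Sigma,B)\asymp
 \min\left\{\sqrt k\,B,\ \frac{\Gc_k+m_*^{1-1/q}\,\Kc_k(\rho_1)}{\sqrt n}\right\}.
\]
\end{theorem}

\begin{remark}[Comparison with \citet{Chang}]
Let $\sigma\le B$. The class with coordinate variances at most $\sigma^2$ lies between $\Pc_n(q,\sigma^2I,B)$ and the class obtained by multiplying its distances by $\sqrt2$. So that problem is the case $\Sigma=\sigma^2I$, up to constants. In this case
\[
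 \Gc_k\asymp\sigma\sqrt{k\log\frac{2p}k},\qquad
 \Kc_k(b)=\min\{\sqrt k\,b,\sigma\sqrt p\},\qquad
 1+D_k(\rho)\asymp1+\frac{\log(2p/k)}{\log(2+\rho/\sigma)} .
\]
The value $\Kc_k(b)$ is attained by a multiple of the indicator of a random $k$-set. The last relation holds because an elementary partition has at most $C(1+\rho/\sigma)^4$ cells, while any partition into at most $2\vee c(\rho/\sigma)^4$ cells is elementary. The ratio of logarithms in Chang's bounds is thus the depth of an equilateral set. Theorem~\ref{thm:main} needs no lower bound on $\sigma$.
\end{remark}

\citet{Chang} passes from $k=1$ to general $k$ by sampling coordinates. We can now say when this is sharp. Let $J\subseteq[p]$ contain each index independently with probability $1/k$, let $\Sigma_J$ be the corresponding submatrix, and put
\[
 \Rc_{n,k,q}=\sqrt k\,\big\{\Eb_J\,\Ec_{n,1,q}(\Sigma_J,B)^2\big\}^{1/2}.
\]
Maxima over an empty $J$ are zero.

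\begin{corollary}\label{cor:sample}
Assume \eqref{eq:diag}, let $q\in[2,\infty]$, and put $\epsilon=\sqrt k\,Bn^{1/q-1}$. Then $\Ec_{n,k,q}(\Sigma,B)+\epsilon\asymp\Rc_{n,k,q}+\epsilon$.
\end{corollary}

The additive term cannot be removed.

\begin{proposition}\label{prop:cube}
For every power of two $M\ge2$ there are $p,k,\Sigma,B$, with $p/k=M$ and \eqref{eq:diag}, such that $\Rc_{1,k,q}\gtrsim\sqrt{\log M}\,\Ec_{1,k,q}(\Sigma,B)>0$ for every $q\in[2,\infty]$.
\end{proposition}

\section{Orlicz and sub-Weibull envelope classes}\label{sec:orlicz}
Let $\Psi:[0,\infty)\to[0,\infty)$ be continuous and strictly increasing, with $\Psi(1)=1$ and $\Psi(x)/x^2$ nondecreasing. Define $\Ec_{n,k,\Psi}$ and $\Ec^*_{n,k,\Psi}$ by \eqref{eq:incr} and the envelope condition
\[
 \frac1n\sum_{i=1}^n\Eb\,\Psi(\|X_i\|_\infty/B)\le1 .
\]
Put $\tau_m=B\Psi^{-1}(n/m)$ and $\rho_m=\tau_m\sqrt{m/n}$, and define $m_*$ from these $\rho_m$ as in \eqref{eq:mstar}.

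\begin{theorem}\label{thm:orlicz}
For all $n,p\ge1$, $k\in[p]$ and $\Sigma,B$ satisfying \eqref{eq:diag},
\[
 \Ec_{n,k,\Psi}(\Sigma,B)\asymp\Ec^*_{n,k,\Psi}(\Sigma,B)\asymp
 \min\left\{\sqrt k\,B,\ \frac1{\sqrt n}\Big(\Gc_k+\frac{m_*\tau_{m_*}}{\tau_1}\Kc_k(\rho_1)\Big)\right\}.
\]
The constants do not depend on $\Psi$.
\end{theorem}

\begin{remark}
For $\alpha>0$, the function $\Psi(x)=x^2e^{x^\alpha-1}$ defines the sub-Weibull norm $\|\cdot\|_{\psi_\alpha}$ up to constants depending on $\alpha$. Multiplying $B$ by a constant changes the worst-case value by at most that constant. Hence the same formula, with constants depending on $\alpha$, holds under the constraint $\max_i\big\|\|X_i\|_\infty\big\|_{\psi_\alpha}\le B$. Here $\tau_m\asymp_\alpha B\log^{1/\alpha}(en/m)$.
\end{remark}

\section{Regular covariance classes}\label{sec:regular}
Let $\mu$ be the uniform measure on $[p]$. For $\delta>0$ and $L\ge1$, call $\Sigma$ \emph{$(\delta,L)$-regular} if it has unit diagonal and
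\[
 L^{-1}r^\delta\le\mu\{s:d(s,t)\le r\}\le Lr^\delta\qquad(t\in[p],\ p^{-1/\delta}\le r\le2).
\]
For example, let $z_1,\ldots,z_p$ be a regular grid in $[0,1]^N$ and let $\Sigma_{jl}=\exp(-\|z_j-z_l\|_2^{2H})$ with $0<H\le1$. This matrix is regular with $\delta=N/H$ and with $L$ depending only on $N$ and $H$.

Let $\log^*x$ be the number of applications of the logarithm needed to bring $x$ down to at most one. Set
\[
 h_\delta(x)=\begin{cases}1,&\delta<2,\\ 1+\log^*x,&\delta=2,\\ \log\log(16x),&\delta>2.\end{cases}
\]

\begin{theorem}\label{thm:regular}
If $\Sigma$ is $(\delta,L)$-regular, then for all $n\ge1$, $k\in[p]$ and $q\in[2,\infty]$,
\[
 \Ec_{n,k,q}(\Sigma,1)\asymp_{\delta,L}\sqrt k\,\min\left\{1,\ \frac1{\sqrt n}+\Big(\frac{h_\delta(p/k)}n\Big)^{1-1/q}\right\}.
\]
\end{theorem}

For the autoregressive matrix $\Sigma_{jl}=e^{-|j-l|/p}$ one has $\delta=2$. Thus $k^{-1/2}\Eb\tk{\bar X}$ tends to zero uniformly over $\Pc_n(q,\Sigma,1)$, as $n\to\infty$, exactly when $\log^*(p/k)=o(n)$. For the exponential covariance on a planar grid, the condition is $\log\log(16p/k)=o(n)$. In both cases $\Gc_k\asymp\sqrt k$, so the Gaussian limit detects neither threshold.

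\appendix
\section{Proofs}
We place the index $t\in[p]$ at the point $\Sigma^{1/2}e_t\in\Real^p$ and the index $0$ at the origin. Then $d$ is the Euclidean distance. Indices at the same point are still counted separately. We write $\Ball(c,R)$ for a closed Euclidean ball.

We use Kirszbraun's theorem \citep{Kir}: a $1$-Lipschitz map from a subset of a Hilbert space into a Hilbert space has a $1$-Lipschitz extension to the whole space. In particular, a dominated function on $S$ extends to one on $T$, and a uniform bound can be kept by clipping the extension.

\subsection{Proofs for Section~\ref{sec:moment}}
We begin with three propositions that do not involve $n$ or $q$. Let $\Zc$ be the class of dominated random functions on $T$ of the form $Z=\sum_i\xi_i$, where the finitely many $\xi_i$ are independent and centered, $\xi_i(0)=0$, and $\osc_T\xi_i\le1$.

\begin{proposition}\label{prop:chain}
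Let $m\ge1$ be an integer with $D_k(\sqrt m)\le m$. Then
\[
 \Eb_J\sup_{Z\in\Zc}\Eb\max_{t\in J}Z(t)^2\lesssim\frac{\Gc_k^2}k+m^2 .
\]
Consequently, $\Eb\tk Z\lesssim\Gc_k+\sqrt k\,m$ for every $Z\in\Zc$.
\end{proposition}

\begin{proof}
The second claim follows from the first and Lemma~\ref{lem:sample}. Put $\rho=\sqrt m$ and $\ell(r)=\log\max\{e,\rho/r\}$.

\emph{Step 1: weights.}
Adding trivial rounds if necessary, we have a tree of cells of height exactly $m$ whose leaves have at most $k$ elements. Cells at different levels are different nodes. A non-root node $A$ has a center $s_A$ in its parent and a radius $r_A$. The root is given radius $\infty$. If $A'$ descends from $A$, then $A'\cup\{s_{A'}\}\subseteq A$, so
\begin{equation}\label{eq:radii}
 r_{A'}\le2r_A .
\end{equation}
Let $S_A\subseteq A$ be the set of centers of the children of $A$. For a leaf, let $S_A$ consist of one point of $A$. Thus $\kappa(S_A)\le\rho$. Fix $c_A\in S_A$.

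Call $A$ proper if $r_A>0$. For a proper node put $u_A=m+\sum_{A'}\ell(r_{A'})$, where the sum runs over $A$ and its ancestors. Since $e^{-6\ell(r)}\le e^{-2}\min\{1,r/\rho\}^4$, the sum of $e^{-6\ell(r_{A'})}$ over the proper children of any node is at most $1/2$. Hence
\begin{equation}\label{eq:kraft}
 \sum_{A\text{ proper}}e^{-6u_A}\le1 .
\end{equation}
For $i\ge2$, let $P_i$ be the set of all $s_A$ and $c_A$ with $u_A\le2^im$. Let $\Sc_i$ consist of the sets $S_A$ with $u_A\le2^im$ and of the pairs in $P_i$ at distance at most $\rho$. By \eqref{eq:kraft}, $|P_i|\le2e^{6\cdot2^im}$ and $|\Sc_i|\le e^{13\cdot2^im}$.

Fix $Z\in\Zc$. Apply \eqref{eq:osc} to each $S\in\Sc_i$ of positive diameter, with $r=\diam(S)/2$ and $x=2^im(14+y)$, $y\ge0$, and take a union bound. This gives a random variable $\Theta$ with $\Eb\Theta^2\le C$ such that, almost surely,
\begin{equation}\label{eq:theta}
 \osc_SZ\le\Theta\Big(1+\frac{2^im}{\ell(r)}\Big)\qquad\text{whenever }S\in\Sc_i,\ r>0\text{ and }\diam S\le2r .
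\end{equation}

\emph{Step 2: the chain.}
Fix $t\in[p]$. Let $A_0\supseteq\cdots\supseteq A_h$ be the proper nodes containing $t$, and denote their data by $r_j,s_j,c_j,S_j,u_j$ and $\ell_j=\ell(r_j)$. If $h<m$, let $s_{h+1}$ be the center of the next node containing $t$, so that $d(t,s_{h+1})=0$. If $h=m$, put $s_{h+1}=c_m$. In both cases $s_{j+1}\in S_j$ for all $j\le h$.

Let $a$ be the last index with $r_a>\rho$. By \eqref{eq:radii}, $\ell_j=1$ for $j\le a$, so $u_a\le4m$. Call $t$ exceptional if $a=m$. By \eqref{eq:kraft}, there are at most $ke^{24m}$ exceptional indices, and for them we put $\pi(t)=t$. Otherwise put $\pi(t)=c_a\in P_2$. In all cases $d(t,\pi(t))\le2\rho$.

For a non-exceptional $t$ we claim that
\begin{equation}\label{eq:middle}
 |Z(s_{h+1})-Z(\pi(t))|\le C\Theta m .
\end{equation}
First, $|Z(s_{a+1})-Z(c_a)|\le5\Theta m$ because $S_a\in\Sc_2$. Split $\{a+1,\ldots,h\}$ into maximal intervals on which $\min\{i\ge2:u_j\le2^im\}$ is constant. Let $[j,j']$ be such an interval, with value $i$. The sets $\{s_j,c_{j'}\}$ and $S_{j'}$ belong to $\Sc_i$ and have diameter at most $2r_j$. By \eqref{eq:theta},
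\[
 |Z(s_{j'+1})-Z(s_j)|\le2\Theta(1+2^im/\ell_j).
\]
There are at most $m$ intervals. For the at most two intervals with $i\le3$, we have $2^im/\ell_j\le8m$. For $i\ge4$, let $I_i=\{l\le j:u_l>2^{i-2}m\}$. Since $u_0\le2^{i-2}m$ and $u_j>2^{i-1}m$, we have $\sum_{l\in I_i}\ell_l>2^{i-2}m$. By \eqref{eq:radii}, $\ell_l\le2\ell_j$ for $l\le j$. Therefore $2^im/\ell_j\le8|I_i|$. Each $l$ lies in at most two sets $I_i$, and \eqref{eq:middle} follows by summation.

\emph{Step 3: the two ends of the chain.}
If $t$ is non-exceptional and $h=m$, put $\Delta_t=(|Z(t)-Z(c_m)|-128m)_+$. Put $\Delta_t=0$ otherwise. In the first case $u_m\le5m\ell_m$. Applying \eqref{eq:osc} to $\{t,c_m\}$ with $r=r_m$ and $x=6u_m+y$, and integrating in $y$, gives $\Eb\Delta_t^2\le16e^{-6u_m}$. This bound does not depend on $Z$. Each leaf has at most $k$ elements, so by \eqref{eq:kraft} the sum of these bounds over $t\in J$ has $\Eb_J$-mean at most $16$. Moreover,
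\[
 \max_J|Z|\le\max_{\pi(J)}|Z|+C\Theta m+128m+\Big(\sum_{t\in J}\Delta_t^2\Big)^{1/2}.
\]

Let $N=|\pi(J)|$. Then $\Eb_JN\le3e^{24m}$, and so $\Eb_J\log^2(e+N)\lesssim m^2$. Each point of $\pi(J)$ is within $2\rho$ of a point of $J$. Lemma~\ref{lem:bern} and a Gaussian union bound over these $N$ differences give
\[
 \Big\|\max_{\pi(J)}|Z|\Big\|_{L_2}\lesssim\Eb\max_J|G|+\rho\sqrt{\log(e+N)}+\log(e+N).
\]
Finally, $\Eb_J\Eb\max_JG^2\le2\Eb\tk G^2/k\lesssim\Gc_k^2/k$, by Lemma~\ref{lem:sample} and the equivalence of Gaussian moments.
\end{proof}

\begin{proposition}\label{prop:small}
If $\Kc:=\Kc_k(1)<\sqrt k/4$, then $\Eb\tk Z\lesssim\Gc_k+\Kc$ for every $Z\in\Zc$.
\end{proposition}

\begin{proof}
The deterministic function $1\wedge d(0,\cdot)$ is dominated. Hence we may assume $\Kc>0$, and fewer than $k$ indices lie outside $S=\{t\in T:d(0,t)\le1\}$. These indices contribute at most $(\sum_{t\notin S}\Sigma_{tt})^{1/2}\lesssim\Gc_k$. From now on all functions are restricted to $S$. By extension, every dominated $Y$ on $S$ with $Y(0)=0$ and $|Y|\le1$ has $\Eb\tk Y\le\Kc$.

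Fix an integer $i\ge9$ and put
\[
 N=\lfloor e^{i-9}\rfloor,\qquad W=1\wedge(|Z|-i+1)_+,\qquad U=\{t\in S:|Z(t)|\ge i\}.
\]
The difference $W(s)-W(t)$ vanishes unless $|Z(s)|$ or $|Z(t)|$ exceeds $i-1$. So \eqref{eq:mgf} with $\lambda=1$ gives
\[
 \Eb\{W(s)-W(t)\}^2\le4e^{2+2e-i}d(s,t)^2\le d(s,t)^2/N,\qquad \Pb(t\in U)\le2e^{e-i}\le1/N .
\]
Take $N$ independent copies $(W_a,U_a)$ and put $V_a=U_1\cup\cdots\cup U_a$. The function $\max_aW_a$ is dominated and equals one on $V_N$. With $g(x)=\sqrt{k\wedge x}$, it follows that $\Eb g(|V_N|)\le\Kc$. Put $h=16\Kc^2<k$. Then $\Pb(|V_N|>h)\le1/4$. Also
\[
 \sum_a|U_a|=|V_N|+\sum_a|U_a\cap V_{a-1}|,\qquad
 \Eb\sum_a|U_a\cap V_{a-1}|\one\{|V_{a-1}|\le h\}\le h .
\]
Therefore $\Pb(\sum_a|U_a|\le5h)\ge1/2$.

This has two consequences. First, $(\Eb e^{-|U|/(5h)})^N\ge1/(2e)$, which implies $\Eb(|U|\wedge5h)\le16h/N$. Second, considering the first $a$ with $|U_a|>5h$ gives
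\[
 \Kc\ge\frac N2\,\Eb\big[g(|U|)\one\{|U|>5h\}\big].
\]
Hence $\Eb\tk{\one_U}=\Eb g(|U|)\le18\Kc/\sqrt N$. To finish, sum over $i$ in the inequality $|Z|\le9(1\wedge|Z|)+\sum_{i\ge9}\one\{|Z|\ge i\}$.
\end{proof}

\begin{proposition}\label{prop:align}
Let $m\ge1$ be an integer and suppose that $D_k(\rho)>141m$. Then there is a random function $Y:T\to[0,1]$, with independent copies $Y_i$, such that
\begin{gather*}
 \|Y(s)-Y(t)\|_{L_2}\le128\,d(s,t)/\rho\quad(s,t\in T),\qquad \Eb Y(t)\le\frac1{48}\quad(t\in[p]),\\
 \Eb\max_{I\subseteq[p],\,|I|=k}\ \frac1k\sum_{t\in I}\sum_{i=1}^mY_i(t)\ge\frac m{12}.
\end{gather*}
\end{proposition}

\begin{proof}
Rescale $d$ so that $\rho=64\sqrt m$, and put $r_0=\sqrt m/8$. We suppose that no such $Y$ exists and prove that $D_k(\rho)\le141m$.

\emph{Step 1: scattered indices.}
Let $T_r$ be the set of $t\in[p]$ for which $\Ball(t,r)$ contains fewer than $k$ indices of $[p]$. We claim that
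\begin{equation}\label{eq:dust}
 |T_r|<k(\rho/r)^{10m}\qquad(0<r\le\rho/48).
\end{equation}
Put $h=\lceil\log_2(24\rho/r)\rceil$ and $\theta=24^{-h}$. Then $2/\theta\le32^h\le(\rho/r)^{10}$. Let $G_1,\ldots,G_h$ be independent copies of $G$, and put $x(t)=(24G_i(t)/r)_{i\le h}\in\Real^h$. Independently, mark each cube $z+[0,1)^h$, $z\in\mathbb Z^h$, with probability $\theta$. Let $Y(t)=(1-v(t))_+$, where $v(t)$ is the $\ell_\infty$-distance from $x(t)$ to the union of the marked cubes.

At most $3^h$ cubes are at distance less than one from a given point. Hence $\Eb Y(t)\le8^{-h}\le1/48$, and
\[
 \Eb\{Y(s)-Y(t)\}^2\le2\cdot8^{-h}\,\Eb\|x(s)-x(t)\|_\infty^2\le2h\,8^{-h}\frac{24^2d(s,t)^2}{r^2}\le\frac{d(s,t)^2}{\rho^2}.
\]
Call $t$ marked if $x(t)$ lies in a marked cube. This has probability $\theta$ and implies $Y(t)=1$. If $d(s,t)>r$, then $x(s)$ and $x(t)$ share a cube with probability at most $24^{-h}$. So both are marked with probability at most $2\theta^2$.

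Let $W\subseteq T_r$ with $|W|\ge k/\theta$. The number of marked indices in $W$ has mean $\theta|W|$ and second moment at most $2\theta^2|W|^2+\theta k|W|\le3\theta^2|W|^2$. By the Paley--Zygmund inequality, it is at least $\theta|W|/2$ with probability at least $1/12$. Call this event a success.

If \eqref{eq:dust} fails, start from $W=T_r$ and inspect $m$ independent copies of the construction in turn. After each success, replace $W$ by its marked subset. Before each inspection $|W|\ge2k/\theta$, and at the end $|W|\ge k$. On the final set, $\sum_iY_i$ is at least the number of successes, whose mean is at least $m/12$. This contradicts our supposition and proves \eqref{eq:dust}.

\emph{Step 2: a functional on balls.}
A \emph{system} consists of a finite measure $\nu$ and a $1$-Lipschitz map $\Phi:\Real^p\to L_2(\nu)$ with $0\le\Phi(x)\le1$. Take a Poisson process of intensity $\nu$, and let $H(t)$ be the number of its points $\omega$ with $\Phi(t)(\omega)=1$. Let $H_{(k)}$ be the $k$th largest of the $H(t)$, $t\in[p]$. For a random variable $V\ge0$, put
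\[
 \langle V\rangle=-m\log\Eb e^{-V/m}.
\]
Then $m\Eb(1-e^{-V/m})\le\langle V\rangle\le\Eb V$. In particular, since $(1-e^{-1})^2>1/3$,
\begin{equation}\label{eq:gain}
 1\le j\le m,\quad\Pb(V\ge j)\ge1-e^{-1}\quad\Longrightarrow\quad\langle V\rangle>j/3 .
\end{equation}
We claim that
\begin{equation}\label{eq:cap}
 \max_{t\in[p]}\|\Phi(t)\|_{L_2(\nu)}\le r_0\quad\Longrightarrow\quad\langle H_{(k)}\rangle\le m/4 .
\end{equation}
Indeed, assign the Poisson points independently and uniformly to $m$ groups. Let $Y_i(t)$ be the maximum of $\Phi(t)(\omega)^2$ over the points of group $i$, and zero if the group is empty. The $Y_i$ are iid, $\Eb Y_i(t)\le r_0^2/m=1/64$, and
\[
 \Eb\{Y_i(s)-Y_i(t)\}^2\le4d(s,t)^2/m=128^2d(s,t)^2/\rho^2 .
\]
Given the Poisson process, $\sum_iY_i(t)$ has mean at least $m(1-e^{-H(t)/m})$. Choose $I$ to carry the $k$ largest values of $H$. If $\langle H_{(k)}\rangle>m/4$, the average of $\sum_iY_i$ over $I$ has mean at least $m(1-e^{-1/4})>m/12$, which is excluded.

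For $c\in[p]$ and $R\ge0$, say that a system \emph{lives on} $(c,R)$ if $\Phi(x)=0$ whenever $d(x,c)\ge R$. Then $\|\Phi(x)\|_{L_2(\nu)}\le R$ for all $x$. Let $F(c,R)$ be the supremum, over such systems, of $\langle V\rangle$, where $V$ is the $k$th largest value of $H$ among the indices of $[p]$ in $\Ball(c,R)$. If there are fewer than $k$ such indices, put $F(c,R)=-\infty$; otherwise $F(c,R)\ge0$. We have
\begin{equation}\label{eq:F}
 F(c',R')\le F(c,R)\ \text{ if }d(c,c')+R'\le R,\qquad F(c,R)\le m/4\ \text{ if }R\le r_0 .
\end{equation}
Also $F(c,R)\le pR^2$, so $F(c,R)\to F(c,0)\in\{0,-\infty\}$ as $R\downarrow0$.

\emph{Step 3: growth.}
Let $\Ball(t_a,r_a)$ be finitely many disjoint balls with $d(t_a,c)+r_a\le R$. Let $\Phi_0$ be a system that lives on $(c,R)$ and is constant on each of these balls, with counts $H_0$. Then
\begin{equation}\label{eq:glue}
 F(c,R)\ge\big\langle\max_aH_0(t_a)\big\rangle+\min_aF(t_a,r_a).
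\end{equation}
To see this, take the direct sum of $\Phi_0$ and nearly optimal systems living on the $(t_a,r_a)$. Every segment in $\Real^p$ splits into finitely many intervals, on each of which at most one summand is nonconstant. So the sum is $1$-Lipschitz, and it lives on $(c,R)$. Choose $a$ to maximize $H_0(t_a)$. On that ball, the counts of the $a$th system are added to $H_0(t_a)$, and they are independent of the choice. This proves \eqref{eq:glue}. We draw two conclusions.

\begin{enumerate}[label=(G\arabic*)]
\item Let $j\in[m]$ and $0<r\le R\le r_0$. If at least $(\rho/r)^{2j}$ indices $t_a\in\Ball(c,R)$ are pairwise more than $r$ apart, then $F(c,2R)\ge j/3+\min_aF(t_a,r/4)$.
\item Let $S=\{t_a\}\subseteq\Ball(c,R)$ and $0\le r_a\le R/2$, with $d(t_a,t_{a'})>2(r_a+r_{a'})$ for $a\ne a'$. If $\kappa(S)>8$ and all $F(t_a,r_a)$ are finite, then $F(c,3R)>1/3+\min_aF(t_a,r_a)$.
\end{enumerate}

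For (G1), give each $a$ the mass $w=\min\{r^2/16,j\}$ and put
\begin{equation}\label{eq:bumps}
 \Phi_0(x)(a)=1\wedge\big(2-4d(x,t_a)/r\big)_+ .
\end{equation}
These functions have disjoint supports, so they form a system, which lives on $(c,2R)$. The $H_0(t_a)$ are independent Poisson variables with mean $w$. Each is at least $j$ with probability at least $(w/(ej))^j\ge(r/\rho)^{2j}$. Now apply \eqref{eq:gain} and \eqref{eq:glue}.

For (G2), take a dominated $Y$ on $S$ with $\Eb(\osc_SY)^2>64$. Put $d\nu=(\osc_SY)^2d\Pb$ and $f=(Y-\min_SY)/\osc_SY$. The map $f:S\to L_2(\nu)$ is $1$-Lipschitz; extend it to $\Real^p$. Then $g(x)=1\wedge2|f(x)-f(c)|$ is $2$-Lipschitz, $g(c)=0$, and $\max_Sg=1$ almost everywhere. The balls $\Ball(t_a,2r_a)$ are disjoint and lie in $\Ball(c,2R)$. On each of them with $r_a>0$, replace $g(x)$ by
\[
 g(t_a)+\big(d(x,t_a)/r_a-1\big)_+\{g(x)-g(t_a)\},
\]
which is $6$-Lipschitz there. Outside $\Ball(c,2R)$, multiply $g(x)$ by $(3-d(x,c)/R)_+$, which gives Lipschitz constant at most $8$. With the measure $\nu/64$, the result is a system living on $(c,3R)$ that equals $g(t_a)$ on $\Ball(t_a,r_a)$. Its total mass exceeds one, and every Poisson point is counted at some $t_a$. Apply \eqref{eq:gain} with $j=1$, and then \eqref{eq:glue}.

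\emph{Step 4: two operations on cells.}
Let $A$ be a cell with more than $k$ elements and diameter $R\in(0,r_0/4]$.

\emph{Operation I.} In one round, $A$ can be partitioned so that, if the cell containing $t$ has diameter $R'>0$, then
\begin{equation}\label{eq:drop}
 F(t,R'/64)\le F(t,4R)-1/3 .
\end{equation}
Fix $c\in A$. Call a radius $r\in\{0\}\cup\{2^{-i}R:i\ge1\}$ good for $t\in A$ if $F(t,r)\ge F(c,3R)-1/3$. If $t$ has a good radius, it has a smallest one, $\varrho(t)$, by the last sentence of Step 2. Go through these indices in order of increasing $\varrho$. Keep $t$ if its distance from every index kept earlier exceeds $4\varrho(t)$. Let $S$ be the set of kept indices, or $S=\{c\}$ if there are none. By (G2), $\kappa(S)\le8$. No radius smaller than $d(t,S)/4$ is good for $t$. Hence, whenever $d(t,S)>0$,
\[
 F(t,d(t,S)/8)<F(c,3R)-1/3\le F(t,4R)-1/3 .
\]

For each $s\in S$, make a cell of radius zero from the indices at distance zero from $s$. For each $r=2^{-i}R$, $i\ge0$, take a maximal subset of $S$ with pairwise distances greater than $r$. By Lemma~\ref{lem:kappa}, it has at most $1+128/r^2$ points. Assign every $t\in A$ with $r/2<d(t,S)\le r$ to one of these points within distance $2r$. The resulting partition has its centers in $S$, and
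\[
 \sum_ar_a^4\le\sum_{r}16r^4(1+128/r^2)\le18R^4+2^{12}R^2\le\rho^4 .
\]
So it is elementary. If $R'>0$, then $R'\le4r<8d(t,S)$, which proves \eqref{eq:drop}.

\emph{Operation II.} Now let $A'$ be a cell with more than $k$ elements and diameter $R'\in(0,r_0/4]$. Fix $c\in A'$, and put $\Lambda=\rho/R'\ge2^{11}$ and $r=R'/\Lambda$. Every partition of a subset of $A'$ into at most $\lceil\Lambda^4\rceil$ parts is elementary, with a single center. Thus any partition into at most $\Lambda^{4j}$ parts can be reached in $j$ rounds.

In one round, separate $A'\cap T_{r/4}$ from the rest. By \eqref{eq:dust}, this set has fewer than $k(4\Lambda^2)^{10m}\le k\Lambda^{24m}$ elements. It is reduced to cells of size at most $k$ in $6m$ further rounds.

For each remaining $t$, let $j(t)$ be the least positive integer with $F(c,2R')-F(t,r/4)<j(t)/3$. By \eqref{eq:F}, $j(t)\le m$. By (G1), the class $\{t:j(t)=j\}$ is covered by fewer than $(\rho/r)^{2j}=\Lambda^{4j}$ balls of radius $r$. Split off the classes $j=1,2,\ldots$ one at a time, and then partition each according to its cover. After at most $1+2j(t)$ rounds of this operation, $t$ lies in a cell of diameter at most $2r$.

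\emph{Step 5: counting rounds.}
Start with $r=r_0/8$, so that $\rho/r=2^{12}$. In one round, separate $T_{r/4}$ from the rest. By \eqref{eq:dust}, $140m$ rounds of bisection reduce $T_{r/4}$ to cells of size at most $k$. The rest cannot contain $2^{24m}$ indices pairwise more than $r$ apart. Otherwise the system \eqref{eq:bumps} with $j=m$ would contradict \eqref{eq:cap}, since each $\Ball(t_a,r/4)$ contains at least $k$ indices. So $24m$ rounds of bisection split the rest into cells of diameter at most $r_0/4$.

Now apply Operations I and II alternately. A cell with at most $k$ elements is left alone, and a cell of diameter zero is split into singletons in one round. Fix $t$. Call a cycle complete if $t$ passes through both operations and is not in the set $T_{r/4}$ of Operation II. A cycle that is not complete is the last one for $t$, and takes at most $2+6m$ rounds.

For the $i$th complete cycle, let $R_i$ be the initial diameter, let $r^{(i)}$ be the radius used in Operation II, and put
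\[
 \Delta_i=F(t,4R_i)-F(t,r^{(i)}/4).
\]
By \eqref{eq:drop}, $\Delta_i\ge1/3$. By \eqref{eq:F}, $j(t)\le1+3\Delta_i$ in this cycle. The cycle therefore takes at most $4+6\Delta_i\le18\Delta_i$ rounds. Since $R_{i+1}\le2r^{(i)}$ and $r^{(i)}\le2^{-11}R_i$, we have $4R_{i+2}\le r^{(i)}/4$. The sums over even and odd $i$ telescope separately, and \eqref{eq:F} gives $\sum_i\Delta_i\le m/2$. Hence
\[
 D_k(\rho)\le1+\max\{140m,\ 24m+9m+2+6m\}\le141m .\qedhere
\]
\end{proof}

For the theorems, put $M_i=\|X_i\|_\infty$ and $\tau_m=B(n/m)^{1/q}$. Then $\rho_m=\tau_m\sqrt{m/n}$ and $B(m/n)^{1-1/q}=m\tau_m/n$. The envelope condition enters only through the following facts, valid for $m\in[n]$.
\begin{enumerate}[label=(E\arabic*)]
\item The sequence $\tau_m$ is nonincreasing, $\rho_m$ is nondecreasing, and $\tau_n=B$.
\item Every admissible law satisfies $\sum_i\Eb M_i\one\{M_i>\tau_m\}\le m\tau_m$.
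\item Let $\eta$ be Bernoulli with mean $m/n$. An iid law satisfies the envelope condition if $\|X\|_\infty\le\tau_m\eta$, or if $\|X\|_\infty\le\tau_m(\eta+m/n)/128$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By (E2) with $m=n$, $\Eb\tk{\bar X}\le2\sqrt k\,B$. This proves \eqref{eq:up1} when $m_*=n$. For $m\in[n]$ put
\[
 X_i'=X_i\one\{M_i\le\tau_m\},\qquad Z=\frac1{4\tau_m}\sum_i(X_i'-\Eb X_i').
\]
Then $Z\in\Zc$ for the rescaled distance $\sqrt n\,d/\tau_m$. This rescaling turns $\rho_m$ into $\sqrt m$. Moreover,
\begin{equation}\label{eq:trunc}
 \Eb\tk{\bar X}\le\frac{4\tau_m}n\Eb\tk Z+\frac2n\sum_i\Eb\tk{X_i}\one\{M_i>\tau_m\}.
\end{equation}
If $m_*<n$, take $m=m_*$. Proposition~\ref{prop:chain} and (E2) bound the right side by $C(\Gc_k/\sqrt n+\sqrt k\,m\tau_m/n)$. This proves \eqref{eq:up1}.

For \eqref{eq:up2}, take $m=1$. Proposition~\ref{prop:small} bounds the first term of \eqref{eq:trunc} by $C\{\Gc_k+\Kc_k(\rho_1)\}/\sqrt n$. On pairs $(i,\omega)$, consider the measure with density $(M_i/\tau_1)\one\{M_i>\tau_1\}$ with respect to counting measure times $\Pb$. Its mass is at most one by (E2). Put $Y=\rho_1X_i/M_i$ under this measure, and $Y=0$ with the remaining probability. Since $\rho_1^2/\tau_1^2=1/n$, \eqref{eq:incr} shows that $Y$ is dominated. Hence
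\[
 \frac1{\sqrt n}\sum_i\Eb\tk{X_i}\one\{M_i>\tau_1\}=\Eb\tk Y\le\Kc_k(\rho_1),
\]
which bounds the second term.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $G_1,\ldots,G_n$ be independent copies of $G$, and obtain $X_i$ by clipping each coordinate of $G_i$ to $[-B,B]$. This law is admissible. The variable $W=G_i(t)-\bar G(t)$ is centered Gaussian with variance at most $B^2$, and is independent of $\bar G$. The mean of the clipped value of $x+W$ is an odd nondecreasing function of $x$. On $[0,B)$ its derivative is at least $\Pb(-B<W\le0)\ge1/3$. Jensen's inequality given $\bar G$, and Lemma~\ref{lem:gauss} with $a=B\sqrt n$, give
\[
 \Eb\tk{\bar X}\ge\frac13\,\Eb\tk{|\bar G|\wedge B}\gtrsim\min\{\sqrt k\,B,\ \Gc_k/\sqrt n\}.
\]

Next, take $Y$ as in the definition of $\Kc_k(\rho_1)$. Put $X=\sqrt n\,\varepsilon\eta Y$, with an independent random sign $\varepsilon$ and an independent Bernoulli variable $\eta$ of mean $1/n$. This law is admissible by (E3). With probability at least $1/e$, exactly one of $n$ copies of $\eta$ equals one. Thus $\Ec^*_{n,k,q}\ge\Kc_k(\rho_1)/(e\sqrt n)$, and \eqref{eq:low1} follows.

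Now let $m_*>141$ and $m=\lfloor(m_*-1)/141\rfloor$. Then $m\ge m_*/282$ and
\[
 D_k(\rho_m)\ge D_k(\rho_{m_*-1})>m_*-1\ge141m .
\]
Take $Y$ from Proposition~\ref{prop:align} with $\rho=\rho_m$, and an independent Bernoulli variable $\eta$ of mean $m/n$. Put
\[
 U=\eta Y-\Eb\eta Y,\qquad X(t)=\frac{\tau_m}{128}\{U(t)-U(0)\}.
\]
This law satisfies \eqref{eq:incr}, and it is admissible by (E3). A binomial law with integer mean has that mean as its median \citep{KB}. So at least $m$ of $n$ copies of $\eta$ equal one with probability at least $1/2$. Since $\Eb U(0)=0$,
\[
 \frac{\Eb\tk{\bar X}}{\sqrt k}\ge\Eb\max_{|I|=k}\frac1k\sum_{t\in I}\bar X(t)\ge\frac{\tau_m}{128n}\Big(\frac m{24}-\frac m{48}\Big)\gtrsim\frac{m_*\tau_{m_*}}n .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $a=m_*\tau_{m_*}/\tau_1=m_*^{1-1/q}$. By (E1), $1\le a\le m_*$. Also $a\rho_1/\sqrt n=m_*\tau_{m_*}/n$. If $\Kc_k(\rho_1)\ge\sqrt k\rho_1/4$, the upper bound follows from \eqref{eq:up1}. Otherwise it follows from \eqref{eq:up2} and the bound $2\sqrt k\,B$. If $m_*\le141$, the lower bound follows from \eqref{eq:low1}. Otherwise it follows from \eqref{eq:low1}, \eqref{eq:low2} and $\Kc_k(\rho_1)\le\sqrt k\rho_1$.
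\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sample}]
The Hoffmann-J\o rgensen inequality \citep[Chapter 6]{LT} gives, for an admissible law and a fixed $J$,
\[
 \Big\|\max_J|\bar X|\Big\|_{L_2}\lesssim\Eb\max_J|\bar X|+\frac1n\Big\|\max_iM_i\Big\|_{L_2}\le\Ec_{n,1,q}(\Sigma_J,B)+Bn^{1/q-1}.
\]
Lemma~\ref{lem:sample} then gives $\Ec_{n,k,q}\lesssim\Rc_{n,k,q}+\epsilon$.

Conversely, $\Rc_{n,k,q}\le\sqrt k\,B$. Suppose that $m=m_*<n$, and take a law admissible for $\Sigma_J$. The truncated vectors $X_i'$ define a $1$-Lipschitz map $t\mapsto(X_i'(t)/\sqrt n)_i$ from $J\cup\{0\}$ into the direct sum of the $L_2$ spaces of the $X_i$. Extend it to $T$, and clip each $X_i'$ at $\pm\tau_m$. The sum $Z$ in the proof of Theorem~\ref{thm:upper} then belongs to $\Zc$ for the rescaled distance. The first claim of Proposition~\ref{prop:chain} allows $Z$ to depend on $J$. With (E2), it shows that $\Rc_{n,k,q}$ satisfies the bound \eqref{eq:up1}. By Theorem~\ref{thm:lower}, that bound is at most $C(\Ec_{n,k,q}+\epsilon)$.
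\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cube}]
Index the coordinates by $t\in\{-1,1\}^N$. Put $\Sigma_{st}=\langle s,t\rangle/N$, $k=2^N/M$ and $B=\sqrt M$. For large $N$, with probability at least $1/3$, the set $J$ has at least $M$ points and all its pairwise distances are at least one. On this event, choose $s$ uniformly among $M$ points of $J$. The vector $\varepsilon\sqrt{M/2}\,e_s$, with a random sign $\varepsilon$, is admissible for $\Sigma_J$. Thus $\Rc_{1,k,q}\gtrsim\sqrt{kM}$.

Let $\mu$ be uniform on the cube, and put $Q(f)=\frac12\int\sum_i\{f(t)-f(t^i)\}^2d\mu$, where $t^i$ is $t$ with its $i$th sign changed. The logarithmic Sobolev and Poincar\'e inequalities \citep{Gross} state that $\operatorname{Ent}_\mu(f^2)\le Q(f)$ and $\operatorname{Var}_\mu f\le Q(f)/2$. If $\int f\,d\mu=0$ and $\mu(I)=1/M$, the entropy inequality with the test function $\one_I\log M$ gives
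\[
 \log M\int_If^2d\mu\le\operatorname{Ent}_\mu(f^2)+\log2\int f^2d\mu\le2Q(f).
\]
An admissible $X$ has $\Eb Q(X)\le2$ and $\Eb|\int X\,d\mu|\le1$. Hence $\Ec_{1,k,q}\le\sqrt k(1+2\sqrt{M/\log M})$, which proves the claim.
\end{proof}

\subsection{Proofs for Section~\ref{sec:orlicz}}
\begin{proof}[Proof of Theorem~\ref{thm:orlicz}]
It suffices to check (E1)--(E3). With $x=\Psi^{-1}(n/m)$ we have $\rho_m=Bx/\sqrt{\Psi(x)}$, which gives (E1). For $y>\tau_m$ we have $y/\tau_m\le\Psi(y/B)m/n$, which gives (E2). The first case of (E3) follows from $\Psi(\tau_m/B)=n/m$. In the second case, $m\tau_m/n\le\rho_m\le B$, so
\[
 \Eb\Psi(\|X\|_\infty/B)\le\frac mn\Psi\Big(\frac{\tau_m}{64B}\Big)+\Psi\Big(\frac1{128}\Big)\le64^{-2}+128^{-2}\le1 .\qedhere
\]
\end{proof}

\subsection{Proofs for Section~\ref{sec:regular}}
\begin{proof}[Proof of Theorem~\ref{thm:regular}]
In this proof constants depend on $\delta$ and $L$. Put $h=h_\delta(p/k)$. We first show that
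\begin{equation}\label{eq:regdepth}
 D_k(\rho)\lesssim\log(2/\rho)+h\quad(0<\rho\le1),\qquad 1+D_k(1)\gtrsim h .
\end{equation}

Let $\epsilon=(k/p)^{1/\delta}$. A cell of diameter at most $2\epsilon$ has at most $Ck$ elements, and is finished by a bounded number of bisections. Consider a cell of diameter at most $R$, and a maximal $r$-separated subset $S$ of it, where $\epsilon\le r\le R$. Regularity gives $|S|\lesssim(R/r)^\delta$. Chain through nets of $S$ at dyadic scales, and bound each maximum of increments by their Euclidean norm. This gives
\[
 \kappa(S)\lesssim R\sum_{0\le i\le\log_2(R/r)}2^{i(\delta/2-1)}.
\]
The partition by nearest points of $S$ has $\sum_ar_a^4\lesssim r^4(R/r)^\delta$. It is therefore $\rho$-elementary provided that
\[
 R\le c\rho\ \ (\delta<2),\qquad R\log(2R/r)\le c\rho\ \ (\delta=2),\qquad R(R/r)^{\delta/2-1}\le c\rho\ \ (\delta>2).
\]
After $C\log(2/\rho)$ bisections, either the diameters are at most $2\epsilon$, or $x=\rho/R$ exceeds a large constant. If $\delta<2$, one more round reaches diameter $2\epsilon$. Otherwise, until that diameter is reached, one round replaces $x$ by $xe^{cx}/4$ if $\delta=2$, and by $c'x^{\delta/(\delta-2)}$ if $\delta>2$. This proves the upper bound in \eqref{eq:regdepth}.

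For the lower bound, let $\delta\ge2$. Consider a $1$-elementary partition of a cell of $\mu$-mass $a$, with set of centers $S$. Let $S^r$ be the set of indices within distance $r$ of $S$, where $p^{-1/\delta}\le r\le1/2$. If $\delta>2$, Lemma~\ref{lem:kappa} gives $\mu(S^r)\le Cr^{\delta-2}$. If $\delta=2$, draw $z\sim\mu$ and put $Y(t)=-\log(d(z,t)\vee r)$. Regularity gives
\[
 \|Y(t)\|_{L_2}\le C,\qquad\|Y(s)-Y(t)\|_{L_2}\le Cd(s,t)\sqrt{\log(1/r)} .
\]
Since $\kappa(S)\le1$, we get $\|\max_SY\|_{L_2}\le C\sqrt{\log(1/r)}$. But $\max_SY=\log(1/r)$ when $z\in S^r$. Hence $\mu(S^r)\le C/\log(1/r)$.

Choose $r=ca^{1/(\delta-2)}$ or $r=e^{-C/a}$, respectively, so that these bounds are at most $a/2$. A child that is not contained in $S^r$ has radius greater than $r$, and there are at most $2/r^4$ such children. So some child has mass at least $ar^4/4$. If the chosen $r$ is below $p^{-1/\delta}$, every child has mass at least $1/p\ge r^\delta$. In all cases some child has mass $a'\ge ca^C$ if $\delta>2$, and $a'\ge e^{-C'/a}$ if $\delta=2$. The final cells have mass at most $k/p$, so iteration completes the proof of \eqref{eq:regdepth}.

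Dudley's entropy bound, with the trivial covering bound $p$ below scale $p^{-1/\delta}$, gives $\Eb\|G\|_\infty\lesssim1$. Since the diagonal of $\Sigma$ is one, $\Gc_k\asymp\sqrt k$. Put $y=(1/2-1/q)\log n$, so that $e^{-y}\le\rho_m\le1$. By \eqref{eq:regdepth},
\[
 n\wedge h\lesssim m_*\lesssim h+y .
\]
Since $(y/n)^{1-1/q}\le(1+y)e^{-y}/\sqrt n\le1/\sqrt n$, the upper bound follows from \eqref{eq:up1}. If $m_*>141$, the lower bound follows from \eqref{eq:low1} and \eqref{eq:low2}. Otherwise $n\wedge h\lesssim1$, and \eqref{eq:low1} suffices.
\end{proof}

\section{Useful Lemmas}

\begin{lemma}\label{lem:kappa}
The quantity $\kappa(S)$ is nondecreasing in $S$. One has $\kappa(S)\ge\diam S$, with equality for pairs. If $S$ contains $N\ge2$ points pairwise at least $r$ apart, then $Nr^2\le2\kappa(S)^2$.
\end{lemma}

\begin{proof}
Monotonicity follows from Kirszbraun's theorem. The deterministic functions $d(s,\cdot)$ give the diameter bound. For the last claim, choose $s$ uniformly among the $N$ points. The function $r\sqrt{N/2}\,\one_{\{s\}}$ is dominated on them.
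\end{proof}

\begin{lemma}\label{lem:exp}
Let $Z\in\Zc$, $\lambda>0$ and $s,t,u,v\in T$. Put $W=Z(u)-Z(v)$ and $\sigma=d(u,v)$. Then
\begin{equation}\label{eq:mgf}
 \Eb e^{\lambda W}\le\exp(e^\lambda\sigma^2),\qquad
 \Eb\{Z(s)-Z(t)\}^2e^{\lambda W}\le d(s,t)^2\exp(\lambda+2e^\lambda\sigma^2).
\end{equation}
Moreover, let $m\ge1$, $\rho=\sqrt m$, $r\in(0,\infty]$ and $\ell(r)=\log\max\{e,\rho/r\}$. If $\kappa(S)\le2\rho$ and $\diam S\le2r$, then
\begin{equation}\label{eq:osc}
 \Pb\Big(\osc_SZ>4+\frac{64m+2x}{\ell(r)}\Big)\le2e^{-x}\qquad(x\ge0).
\end{equation}
\end{lemma}

\begin{proof}
Put $w_i=\xi_i(u)-\xi_i(v)$ and $z_i=\xi_i(s)-\xi_i(t)$. Since $w_i$ is centered and $|w_i|\le1$, we have $1\le\Eb e^{\lambda w_i}\le\exp(e^\lambda\Eb w_i^2)$. This gives the first bound. Since $z_i$ is centered,
\[
 \sum_i|\Eb z_ie^{\lambda w_i}|\le e^\lambda\sum_i\Eb|z_iw_i|\le e^\lambda d(s,t)\sigma .
\]
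Expanding the square and using independence bounds the second expectation in \eqref{eq:mgf} by $d(s,t)^2(e^\lambda+e^{2\lambda}\sigma^2)\Eb e^{\lambda W}$. This proves \eqref{eq:mgf}.

For \eqref{eq:osc}, we may assume $r\le\rho$, because $\diam S\le2\rho$. Take $\lambda=\ell(r)$, so that $e^{2\lambda}r^2\le e^2m$. Fix $c\in S$, and put $Y(t)=\exp[\pm\lambda\{Z(t)-Z(c)\}]$. Use $|e^a-e^b|\le|a-b|(e^a+e^b)/2$ and \eqref{eq:mgf} with $2\lambda$ to obtain
\[
 \|Y(s)-Y(t)\|_{L_2}\le\lambda e^{\lambda+4e^2m}d(s,t)\qquad(s,t\in S).
\]
Since $Y(c)=1$, the definition of $\kappa$ gives
\[
 \Eb\max_SY\le1+2\rho\lambda e^{\lambda+4e^2m}\le e^{2\lambda+32m}.
\]
Apply Markov's inequality with both signs.
\end{proof}

The next lemma is a second-moment form of the sampling argument of \citet{Chang}.

\begin{lemma}\label{lem:sample}
For every $x\in\Real^p$, $\ e^{-1}\tk x^2\le k\,\Eb_J\max_{t\in J}x(t)^2\le2\tk x^2$.
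\end{lemma}

\begin{proof}
The middle term equals $\sum_j(1-1/k)^{j-1}|x|_{(j)}^2$. The first $k$ weights lie in $[e^{-1},1]$, and the remaining terms sum to at most $k|x|_{(k)}^2$.
\end{proof}

\begin{lemma}\label{lem:bern}
For $Z\in\Zc$ and $U\subseteq[p]$, $\ \|\max_U|Z|\|_{L_2}\lesssim\Eb\max_U|G|+\log(e+|U|)$.
\end{lemma}

\begin{proof}
Bernstein's inequality gives $\Pb\{|Z(s)-Z(t)|>C(\sqrt x\,d(s,t)+x\,d_1(s,t))\}\le2e^{-x}$, where $d_1$ is the discrete metric. For such increments, generic chaining bounds the left side of the lemma by $C\{\gamma_2(U\cup\{0\},d)+\gamma_1(U\cup\{0\},d_1)\}$; see \citet[Theorem 3.5]{Dirksen}. The second functional is at most $C\log(e+|U|)$. The first is at most $C\Eb\max_U|G|$ by the majorizing measure theorem \citep[Chapter 2]{Tal21}.
\end{proof}

\begin{lemma}\label{lem:gauss}
If $a>0$ and $\max_j\Sigma_{jj}\le a^2$, then $\Eb\tk{|G|\wedge a}\gtrsim\min\{\sqrt k\,a,\Gc_k\}$.
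\end{lemma}

\begin{proof}
Let $V$ denote the left side, and assume $8V<\sqrt k\,a$. Let $G'$ be an independent copy of $G$. Then $G_\pm=(G\pm G')/\sqrt2$ are also independent copies of $G$. Put $U=\{t:|G(t)|>a\}$ and $U_-=\{t:|G_-(t)|>a\}$. By Markov's inequality and independence, the following hold together with probability at least $1-2/8-2/9>1/2$:
\begin{gather*}
 \tk{|G|\wedge a}\le8V,\qquad\tk{|G_-|\wedge a}\le8V,\\
 \|G'\one_U\|_2\le3a|U|^{1/2},\qquad\|G_+\one_{U_-}\|_2\le3a|U_-|^{1/2}.
\end{gather*}
The first two force $a|U|^{1/2}\le8V$ and $a|U_-|^{1/2}\le8V$. Since $G=\sqrt2G_+-G'=\sqrt2G_-+G'$, we have $|G|\le|G'|+\sqrt2(|G_+|\one_{U_-}+a)$ in every coordinate. Hence, on this event,
\[
 \tk G\le8V+\|G\one_U\|_2\le32V+32\sqrt2\,V\le80V .
\]
The mean of a norm of a centered Gaussian vector is at most a universal multiple of its median \citep[Chapter 3]{LT}. Thus $\Gc_k\lesssim V$.
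\end{proof}

\end{document}
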